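# The Exact Reach of Information-Theoretic Bounds in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several information-theoretic generalization bounds are known to miss the minimax rate $n^{-1/2}$ in stochastic convex optimization. We ask what the *best possible* such bound achieves. We identify this bound, up to a factor of six, for every algorithm and distribution at optimization accuracy $n^{-1/2}$ or coarser. It measures how well the output reveals that a point was *not* used in training. Although every accurate learner memorizes, the bound certifies the minimax rate for stochastic gradient descent in all dimensions.

We then determine the rate that each divergence can certify, and show that conditional mutual information certifies exactly $n^{-1/3}$. For full-batch gradient descent, we optimize over all information measures and all surrogates, charging each surrogate its distance to the final iterate. The resulting rate is exactly $n^{-1/4}$ if the surrogate may depend on the data distribution, and exactly $n^{-1/6}$ if it may not.

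## 1 Introduction

In this work, we determine how much can be proved about a convex learner from the information its output carries about the training set.

Haghifam et al. [HRT+23] showed that bounds based on input-output mutual information (IOMI) and conditional mutual information (CMI) are vacuous for gradient descent (GD) in stochastic convex optimization (SCO), even after Gaussian perturbation. They asked whether other surrogates do better. Livni [Liv23] and Attias et al. [ADH+24] then proved that every accurate learner has large IOMI and CMI. These results suggest that memorization is what keeps information-theoretic bounds from explaining convex learning.

Each of these results concerns particular measures inserted into particular inequalities. We instead quantify over all bounds that obey the data-processing inequality, and reach a different conclusion. An output can reveal that a point was in the training set, or it can reveal that a point was absent. Learning forces the first kind of leak, but in convex problems only the second permits overfitting. IOMI and CMI fail because they charge for both.

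### 1.1 Contributions

1. We find the optimal information-theoretic bound for convex–Lipschitz–bounded (CLB) problems (Theorem 1). To our knowledge, it is the first bound to certify the dimension-free minimax rate while inspecting neither the loss nor the geometry of the output.
2. We show that the excess risk of an approximate empirical risk minimizer scales with $\mathrm{CMI}/n$ rather than $\sqrt{\mathrm{CMI}/n}$. This gives the rate $n^{-1/3}$, and no CMI bound of any form does better for any learner (Theorem 2).
3. We give a formula for the best rate certified by an arbitrary divergence (Theorem 3).
4. We determine the exact power of instance-independent and instance-dependent surrogates for GD (Theorem 5). With closeness measured in parameter space, this answers Open Questions 3 and 4 of [HRT+23].
5. We find the optimal bound when the geometry of the output may also be used (Theorem 6).

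### 1.2 Related Work

The IOMI and CMI bounds we start from appear in [XR17, SZ20] and were adapted to CLB problems in [HRT+23]. Learning to accuracy $\varepsilon$ requires CMI of order $\varepsilon^{-2}$ and exposes that many samples to tracing [ADH+24, VHA+25]; see [Yue26] for loss-difference CMI. The square-root bound therefore certifies at best $n^{-1/4}$. We use this tracing result and reprove the version we need.

Other work avoids the lower bounds by supplying more than information: stability parameters [WM23], projections with a loss-dependent distortion [SNZ25], or auxiliary trajectories with a loss-dependent penalty [PZW+25]. Those bounds lie outside the class defined in Section 3.

Our upper bounds use the Bregman decomposition with which Carmon, Livni, and Yehudayoff [CLY24] bounded the sample complexity of empirical risk minimizers. We combine it with a change of measure in place of their covering argument. Our converses use max-type losses in the style of [Fel16]. The link between overfitting and membership inference is studied in [YGFJ18], testing curves in [DRS22], and the reversed max-divergence in [IWK20].

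## 2 Preliminaries

Throughout, $n\ge 8$, logarithms are natural, and spaces are standard Borel. We write $P\varphi=\int\varphi\,dP$. A *test* is a measurable function with values in $[0,1]$.

### 2.1 Stochastic Convex Optimization

A *problem* is a triple $(\mathcal W,\mathcal Z,f)$. Here $\mathcal W$ is a closed convex subset of the unit ball of some $\mathbb R^d$, and each $f(\cdot,z)$ is convex and $1$-Lipschitz on $\mathbb R^d$. General Lipschitz constants and radii follow by scaling. An *instance* adds a distribution $\mathcal D$ under which $f(0,\cdot)$ is integrable.

Let $S=(Z_1,\dots,Z_n)\sim\mathcal D^{\otimes n}$, with population risk $F$ and empirical risk $\hat F$. An *output* is a random $W\in\mathcal W$ jointly distributed with $S$. Its excess risk and optimization error are
$$\mathrm{exc}(W)=\mathbb E F(W)-\min_{\mathcal W}F,\qquad \mathrm{opt}(W)=\mathbb E\big[\hat F(W)-\min_{\mathcal W}\hat F\big].$$
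A *learner* produces an output from the problem and $S$, without access to $\mathcal D$.

### 2.2 Information Measures

Let $\tilde S=(\tilde Z_{b,i})$ be a $2\times n$ array of independent draws from $\mathcal D$. Let $U$ be independent and uniform on $\{0,1\}^n$, and put $Z_i=\tilde Z_{U_i,i}$. Write $\mathsf F$ for the array of losses $f(W,\tilde Z_{b,i})$. Define
$$\mathrm{IOMI}=I(W;S),\qquad \mathrm{CMI}=I(W;U\mid\tilde S),$$
$$\mathrm{eCMI}=I(\mathsf F;U\mid \tilde S),\qquad \mathrm{ICMI}=\sum_i I(W;U_i\mid \tilde Z_{0,i},\tilde Z_{1,i}).$$
It is standard that $\max\{\mathrm{eCMI},\mathrm{ICMI}\}\le\mathrm{CMI}\le\min\{\mathrm{IOMI},n\log2\}$.

### 2.3 Gradient Methods

Fix a measurable subgradient oracle and start at the point of $\mathcal W$ nearest the origin.

By GD we mean the final iterate of projected full-batch gradient descent with the minimax tuning $T\ge n^2$, $\eta=\sqrt n/T$. On any sample, its empirical suboptimality is at most [HRT+23, Sec. 2.3]
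$$\frac{2}{\eta T}+\frac{(\log T+2)\eta}{2}\le\frac3{\sqrt n}.\tag{1}$$

By $\mathrm{SGD}_m$ we mean the average iterate of $m$ projected stochastic gradient steps of size $2/\sqrt m$, with indices drawn uniformly with replacement. It satisfies $\mathrm{opt}\le2/\sqrt m$ [Bub15, Ch. 6].

## 3 Main Questions and Overview of the Results

To reason about all information-theoretic bounds at once, we keep only data processing and validity.

**Definition.** An *information certificate* assigns a value $B(Y,\alpha)\in[0,\infty]$ to each $\alpha\geq 0$ and each joint law of $(S,Y)$, where $Y$ lies in an arbitrary space. We require:

1. *Data processing.* Replacing $Y$ by a randomized function of $Y$ does not increase $B$.
2. *Validity.* On every instance, $\mathrm{opt}(W)\le\alpha$ implies $\mathrm{exc}(W)\le B(W,\alpha)$.

Adding $\alpha$ to the IOMI, CMI, or individual-sample bounds of [HRT+23] gives such a certificate. Since eCMI inspects the loss, we treat it separately in Theorem 2.

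*What is the best certificate, and what rates can it prove?* The table summarizes the answers. Each entry is a worst-case rate over instances and is tight up to constants.

| Algorithm certified | Information used | Best rate |
|---|---|---|
| best learner | IOMI | $1$ |
| best learner | CMI, eCMI, or ICMI | $n^{-1/3}$ |
| best learner | any | $n^{-1/2}$ |
| GD, via a surrogate that knows $\mathcal D$ | any | $n^{-1/4}$ |
| GD, via a surrogate that does not | any | $n^{-1/6}$ |

## 4 The Optimal Information-Theoretic Bound for the CLB Setting

Let $J$ be uniform on $[n]$ and let $Z'\sim\mathcal D$, both independent of $(S,Y)$. Define
$$P=\mathrm{law}(Y,Z_J),\qquad Q=\mathrm{law}(Y,Z'),$$
and the *non-membership profile*
$$\Phi_Y(a)=\sup\{Q\varphi:\ \varphi\text{ is a test with }P\varphi\le a\}.$$
This is the largest fraction of fresh points that can be flagged as absent from $S$ while flagging at most a fraction $a$ of the training points.

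**Theorem 1.** *The function*
$$B^\star(Y,\alpha)=6\,\Phi_Y\Big(\frac{\alpha+2/\sqrt n}{6}\Big)$$
*is an information certificate. Every information certificate satisfies $B(Y,\alpha)\ge\Phi_Y(\alpha)$ for every law of $(S,Y)$ and every $\alpha>0$. Consequently, $B^\star\le6B$ whenever $\alpha\ge n^{-1/2}$.*

The proof is in Appendix A. The converse holds for each algorithm and distribution separately.

**Remark (minimax rates despite memorization).** If $Q\le KP$, then $\Phi_W(a)\le Ka$, and so
$$\mathrm{exc}(W)\le K\big(\mathrm{opt}(W)+2/\sqrt n\big).\tag{2}$$
No upper bound on $dP/dQ$ is needed. By Lemma 8, $\mathrm{SGD}_{\lfloor n/2\rfloor}$ has $K=2$. Hence $B^\star\le10/\sqrt n$ for this learner on every instance, although its IOMI is unbounded and its CMI can be of order $n$.

**Remark (private algorithms).** The bound also applies to algorithms that read every sample. For an $(\epsilon,\delta)$-differentially private algorithm, exchanging $Z_J$ and $Z'$ gives $\Phi_W(a)\le e^\epsilon a+\delta$. Thus $\mathrm{exc}\le e^\epsilon(\mathrm{opt}+2/\sqrt n)+6\delta$.

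## 5 Rates Certified by CMI and by Arbitrary Divergences

### 5.1 The IOMI and CMI Frameworks

For an information measure $\mathrm{IM}$, an *IM-bound* is any function $B(k,\alpha)$ such that $\mathrm{IM}\le k$ and $\mathrm{opt}\le\alpha$ imply $\mathrm{exc}\le B(k,\alpha)$.

**Theorem 2.** *Let $\mathrm{IM}$ be CMI, eCMI, or ICMI.*

1. *Every output on every instance satisfies*
$$\mathrm{exc}\le2\,\mathrm{opt}+\frac6{\sqrt n}+\frac{18\,\mathrm{IM}}n.$$
*For $\mathrm{SGD}_m$ with $m=\lceil n^{2/3}\rceil$, the right side is $O(n^{-1/3})$.*
2. *Every IM-bound satisfies $B(k,\alpha)\ge\min\{k,n\}/(3n)$.*
3. *For every IM-bound and every learner, some instance has $B(\mathrm{IM},\mathrm{opt})\ge n^{-1/3}/30$.*

*For IOMI, the displayed inequality and part 2 also hold, and part 3 holds with $1/6$ in place of $n^{-1/3}/30$.*

The proof is in Appendix B. The square-root bound was shown to be tight in [HRT+23] using an output that carries one bit. For empirical risk minimizers with $1\ll\mathrm{IM}\ll n$, Theorem 2 shows that it overestimates the excess risk.

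### 5.2 Arbitrary Divergences

A *divergence* is a map $\mathsf D(P\|Q)\in[0,\infty]$ that does not increase when one Markov kernel is applied to both arguments. Write $\mathsf D(a\|b)$ for its value on Bernoulli laws with means $a$ and $b$. We assume that this function is lower semicontinuous on $[0,1]^2$.

The *certified rate* $\rho_n(\mathsf D)$ is the infimum of $B(k,\alpha)$ over

- all IM-bounds $B$ with $\mathrm{IM}=\mathsf D(P\|Q)$, and
- all pairs $(k,\alpha)$ with $\alpha\ge n^{-1/2}$ such that some learner has $\mathrm{IM}\le k$ and $\mathrm{opt}\le\alpha$ on every instance.

This quantity involves all learners, bounds, and dimensions, yet it is determined by pairs of coins.

**Theorem 3.** *For $m\in[n]$, let*
$$\psi(m)=\sup\Big\{b:\ \mathsf D(a\|b)\le \mathsf D\big(\tfrac mn\big\|0\big)\text{ for some }a\le m^{-1/2}\Big\}.$$
*For every divergence,*
$$2^{-10}\min_m\psi(m)\le\rho_n(\mathsf D)\le6\min_m\psi(m).$$

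**Corollary 4.** *Every symmetric divergence has $\rho_n=\Omega(n^{-1/3})$. With $D_q$ denoting Rényi divergence, the following rates are tight.*

| Divergence | $\rho_n$ |
|---|---|
| $D_q(P\Vert Q)$ for $1\le q\le\infty$ | $1$ |
| total variation, Hellinger | $n^{-1/3}$ |
| $D_q(Q\Vert P)$ for fixed $1<q\le3$ | $n^{-1/3}$ |
| $D_q(Q\Vert P)$ for fixed $3\le q<\infty$ | $n^{-(q-1)/(2q)}$ |
| $D_\infty(Q\Vert P)$ | $n^{-1/2}$ |

Both results are proved in Appendix C.

## 6 Exact Rates for Surrogates of GD

Let $W$ be the output of GD. A *surrogate* is any other output $V$. For any information certificate $B$,
$$\mathrm{exc}(W)\le \mathrm{val}_B(V):=B\big(V,\mathrm{opt}(V)\big)+\mathbb E\|V-W\|.$$

**Remark (choice of residual).** The residual in [HRT+23] compares the population and empirical risks of $V$ and $W$. This suits Gaussian perturbations, but it becomes circular for general surrogates. A population minimizer has no information, and its population residual is exactly $\mathrm{exc}(W)$. We therefore use the Lipschitz bound on the residual.

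**Theorem 5.**

1. *(Instance-dependent surrogates.) There is an instance with a linear loss in dimension $16n$ on which $\mathrm{val}_B(V)\ge n^{-1/4}/32$ for every $B$ and every $V$. Conversely, every instance has a surrogate with $\mathrm{val}_{B^\star}(V)=O(n^{-1/4})$.*
2. *(Instance-independent surrogates.) For every learner $V$, there is an instance with a linear loss on which $\mathrm{val}_B(V)\ge n^{-1/6}/32$ for every $B$. Conversely, running GD after discarding $\lfloor n^{2/3}\rfloor$ random samples gives $\mathrm{val}_{B^\star}(V)\le28n^{-1/6}$ on every instance.*

*Proof overview.* The full proof is in Appendix D. On orthonormal data, GD writes each sample into its own coordinate. By Theorem 1, a certificate of size $1/(\theta\sqrt n)$ requires a fraction $\theta$ of the training points to look absent.

A surrogate that knows $\mathcal D$ can arrange this by substituting a fresh sample with probability $\theta$, at distance $O(\theta)$. A learner cannot fabricate samples. It must erase $\theta n$ coordinates, at distance $\Omega(\sqrt\theta)$. Balancing the two terms gives the two exponents. ∎

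Thus an instance-independent surrogate does establish that GD learns every CLB problem. However, no surrogate and no information certificate establish its minimax rate.

## 7 Geometric Alternatives

Theorem 5 raises the question of what must be added to information. Call $B(W,\alpha)$ a *geometric certificate* if it is valid, depends only on $\alpha$ and the law of $(S,W)$, and is unchanged when a zero coordinate is appended to $W$. We no longer require data processing, so Wasserstein bounds [RBTS21] are included.

For $K\ge1$, define
$$\Lambda_K=\inf\ \mathbb E\big\|W'-\mathbb E[V\mid W',Z]\big\|,$$
where the infimum runs over couplings with $(W',Z)\sim Q$ and $\mathrm{law}(V,Z)\le KP$. This is the barycentric transport cost of [GRST17], with a target that may be reweighted by a factor of $K$.

**Theorem 6.** *Every output satisfies*
$$\mathrm{exc}(W)\le\inf_{K\ge1}\big\{K(\mathrm{opt}(W)+2/\sqrt n)+3\Lambda_K\big\}.$$
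*For GD, $\Lambda_1\le6/\sqrt n$, so this bound gives the minimax rate. If $(S,W)$ has finite support and $0<\alpha\le1$, then every geometric certificate satisfies*
$$B(W,\alpha)\ge\tfrac13\inf_{K\ge1}\{K\alpha+\Lambda_K\}.$$

The proof is in Appendix E. For finitely supported laws and $n^{-1/2}\le\alpha\le1$, reweighting and transport therefore account for every geometric certificate, up to a factor of nine.

## 8 Open Questions

1. **Very accurate optimization.** Theorem 1 leaves a gap when $\alpha\ll n^{-1/2}$, and Theorem 3 excludes this range. What is the optimal certificate there? Theorems 2 and 5 have no such restriction.
2. **Dimension.** Our certificates must be valid in all dimensions. What are the exact rates for certificates that are told $d$?

## A Proof of Theorem 1

**$B^\star$ is a certificate.** Composing a test with a kernel gives a test, so $\Phi$ obeys data processing. The function $h$ of Lemma 7 satisfies $Qh=\mathrm{exc}$ and $Ph\le\mathrm{opt}+2/\sqrt n$. Since $h/6$ is a test, validity follows.

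**Converse.** Let $\varphi$ be a test with $P\varphi\le\alpha$, and let $\tau>0$. Simple functions on rectangles are dense in $L^1(P+Q)$. Hence there are a map $q$ into a finite set $[d]$ and a test $\varphi_0(q(y),z)$ within distance $\tau$ of $\varphi$.

Put $\varphi_1=\frac{\alpha}{\alpha+\tau}\varphi_0$. On the unit ball of $\mathbb R^d$, define
$$f(w,z)=\max\Big\{0,\ \max_{j\in[d]}\varphi_1(j,z)\,w_j\Big\}.\tag{3}$$
This loss is convex, $1$-Lipschitz, nonnegative, and zero at the origin. The output $W=e_{q(Y)}$ therefore has $\mathrm{opt}(W)\le\alpha$. Data processing and validity give
$$B(Y,\alpha)\ge B(W,\alpha)\ge\mathrm{exc}(W)\ge\frac{\alpha}{\alpha+\tau}(Q\varphi-\tau).$$
Let $\tau\to0$ and take the supremum over $\varphi$. The last claim holds because $(\alpha+2/\sqrt n)/6\le\alpha$ when $\alpha\geq n^{-1/2}$. ∎

Below we use a special case of (3), the *subset problem*. Here $\mathcal D$ is uniform on $[N]$, the coordinates are indexed by the $j$-element sets $A\subseteq[N]$, and $f(e_A,z)=\mathbb 1[z\in A]$.

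## B Proof of Theorem 2

**Part 1.** We use the exponential inequality behind the fast-rate bound of [SZ20]:
$$\tfrac12e^{(x-2y)/3}+\tfrac12e^{(y-2x)/3}\le1\qquad\text{for }x,y\in[0,1].$$
The left side is convex, so it suffices to check the four corners. For any test $\varphi$, the Donsker–Varadhan inequality then gives
$$\mathbb E\varphi(W,\tilde Z_{1-U_i,i})\le2\,\mathbb E\varphi(W,\tilde Z_{U_i,i})+3I(W;U_i\mid\tilde Z_{0,i},\tilde Z_{1,i}).\tag{4}$$
Take $\varphi=h/6$ from Lemma 7 and average over $i$. This yields
$$\mathrm{exc}\le2\,\mathrm{opt}+4/\sqrt n+18\,\mathrm{ICMI}/n,$$
which covers ICMI, CMI, and IOMI.

For eCMI, draw $W^\flat$ from the conditional law of $W$ given $(\tilde S,\mathsf F)$, conditionally independently of $U$. Almost surely, $W^\flat$ has the same loss array as $W$. Since the $U_i$ are independent,
$$\sum_iI(W^\flat;U_i\mid\tilde S)\le I(W^\flat;U\mid\tilde S)\le\mathrm{eCMI}.$$
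Inequality (4) holds for $W^\flat$ when we condition on all of $\tilde S$.

On either half of the supersample, the linear term of $h$ contributes at most $2/\sqrt n$ in expectation, uniformly in $w$. Thus the expected average of $h(W^\flat,\cdot)$ is at least $\mathrm{exc}-2/\sqrt n$ on the unused half. It is at most $\mathrm{opt}+2/\sqrt n$ on the training half. The inequality follows.

Finally, given its indices and $\tilde S$, $\mathrm{SGD}_m$ depends on at most $m$ bits of $U$. Its CMI is therefore at most $m\log2$, which gives the stated rate.

**Part 2.** It suffices to construct an example for each $k\le n$. Use the subset problem with $N=2n$ and $j=n$. With probability $\theta=k/(2n\log2)$, output $e_A$ for a set $A$ disjoint from $S$. Otherwise output $0$.

Then $\mathrm{opt}=0$ and $\mathrm{exc}=\theta/2\ge k/(3n)$. Conditioning on the coin gives $\mathrm{IOMI}\le\theta\log\binom{2n}n\le k$, and the other three measures are no larger.

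**Part 3.** Suppose that $B(\mathrm{IM},\mathrm{opt})\le\varepsilon:=n^{-1/3}/30$ on all instances. Then the learner always has $\mathrm{exc}\le\varepsilon$. Lemma 9 gives an instance with $n\ge\mathrm{IM}\ge2^{-13}\varepsilon^{-2}$. By part 2, on that instance $B\ge2^{-13}/(3n\varepsilon^2)>\varepsilon$, a contradiction.

For IOMI, argue in the same way with $\varepsilon=1/6$. The tests of Lemma 9 make $\mathrm{KL}(P\|Q)\le\mathrm{IOMI}$ arbitrarily large, so part 2 gives $B\ge1/3$. ∎

## C Proofs of Theorem 3 and Corollary 4

We use two consequences of data processing. First, $\mathsf D(ta\|tb)\le\mathsf D(a\|b)$ for $t\in[0,1]$, which we call *thinning*. Second, $\mathsf D(a\|a)$ is at most every other value of $\mathsf D$.

### C.1 Upper Bound

Apply data processing to the test $h/6$ of Lemma 7. This shows that
$$B(k,\alpha)=6\sup\big\{b:\ \mathsf D(a\|b)\le k\text{ for some }a\le(\alpha+2/\sqrt n)/6\big\}$$
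is a valid bound.

For $\mathrm{SGD}_m$, Lemma 8 gives $P=(1-\frac mn)Q+\frac mnP'$ for some law $P'$. The kernel $0\mapsto Q$, $1\mapsto P'$ shows that $\mathsf D(P\|Q)\le\mathsf D(\frac mn\|0)$. Take this value as $k$ and take $\alpha=2/\sqrt m$. Then $B(k,\alpha)\le6\psi(m)$.

### C.2 Lower Bound

We first claim that every valid bound satisfies
$$\mathsf D(a\|b)\le k\ \text{ and }\ a\le\alpha\quad\Longrightarrow\quad B(k,\alpha)\ge b/4.\tag{5}$$
Assume $b>0$. Choose $t\in[\frac14,\frac12]$ so that $tb=j/N$ for integers $j\ge n$ and $N\ge2j$. In the subset problem, output $e_A$, with $A$ chosen as follows. With probability $ta$, take $A$ uniformly among the $j$-sets containing $S$. Otherwise take it uniformly among those disjoint from $S$. Then $\mathrm{opt}=ta$ and $\mathrm{exc}=tb$.

Both $P$ and $Q$ are invariant under permutations of $[N]$. This action has two orbits, $\{z\in A\}$ and $\{z\notin A\}$. So $P$ and $Q$ are the images of $\mathrm{Ber}(ta)$ and $\mathrm{Ber}(tb)$ under one kernel. It follows that $\mathsf D(P\|Q)\le\mathsf D(ta\|tb)\le k$, which proves (5).

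Now let a learner meet $(k,\alpha)$ on all instances, with $\alpha\ge n^{-1/2}$. For the loss $-\langle w,z\rangle$ with $\|z\|\le1$, let $\mu$ and $\hat\mu$ be the population and empirical means. Then
$$\mathrm{exc}\le\mathrm{opt}+\mathbb E\|\hat\mu-\mu\|\le2\alpha.$$
Put $m=\lfloor2^{-15}\alpha^{-2}\rfloor\le n$.

If $m=0$, then $\alpha\ge2^{-8}$. Applying (5) with $a=b=2^{-8}$ gives $B\ge2^{-10}$, which suffices since $\psi\le1$.

If $m\ge1$, apply Lemma 9 with $\varepsilon=2\alpha$. After thinning, its tests show that $\mathsf D(\frac mn\|b)\le k$ for arbitrarily small $b$. Lower semicontinuity gives $\mathsf D(\frac mn\|0)\le k$. Also, $\alpha\ge2^{-8}m^{-1/2}$. Thin any pair $(a,b)$ in the definition of $\psi(m)$ by $2^{-8}$ and apply (5). This gives $B(k,\alpha)\ge2^{-10}\psi(m)$. ∎

### C.3 Proof of Corollary 4

Write $\theta=m/n$. We always have $\psi(m)\ge m^{-1/2}$.

*Symmetric divergences.* The pair $(0,\theta)$ is feasible, so $\psi(m)\ge\max\{m^{-1/2},\theta\}\ge n^{-1/3}$. For total variation, feasibility implies $b\le a+\theta$. For Hellinger distance, it implies $\sqrt b\le\sqrt a+\sqrt{2\theta}$. In both cases $m=\lceil n^{2/3}\rceil$ matches the lower bound.

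*Forward Rényi divergences.* Here $\mathsf D(\theta\|0)=\infty$, so $\psi\equiv1$.

*Reversed Rényi divergences.* Thinning gives $\psi(m)\ge\psi(\lfloor n/2\rfloor)/2$ for $m>n/2$, so we may assume $\theta\le1/2$. For $q=\infty$, feasibility implies $b\le a/(1-\theta)$, which gives the rate $n^{-1/2}$.

For finite $q$, put $u(x)=x^q-1-q(x-1)\ge0$. If $a=0$, feasibility forces $b=0$. For $0<a<1$, it reads
$$a\,u\Big(\frac ba\Big)+(1-a)\,u\Big(\frac{1-b}{1-a}\Big)\le(1-\theta)^{1-q}-1.$$
The right side is $\Theta_q(\theta)$. When $b\ge2a$, the first term is $\Theta_q(b^qa^{1-q})$, and the second is at most $qb\le qb^qa^{1-q}$. Therefore
$$\psi(m)=\Theta_q\big(m^{-1/2}+n^{-1/q}m^{(3-q)/(2q)}\big).$$
Up to constants, the minimum is at $m\asymp n^{2/3}$ for $q\le3$ and at $m\asymp n$ for $q\ge3$. ∎

## D Proof of Theorem 5

### D.1 Construction

We use a rescaling of the linear example in [HRT+23]. Let $\mathcal W$ be the unit ball of $\mathbb R^d$, let $\mathcal Z=\{e_1,\dots,e_d\}$, and let $f(w,z)=-\langle w,z\rangle/2$. Let $\mathcal D$ be uniform on $M\ge16n$ of the basis vectors.

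Put $N=\sum_iZ_i$. The output $W$ of GD is the projection of $N/(2\sqrt n)$ onto the ball. We have $\|N\|^2\ge n$ and $\mathbb E\|N\|^2\le n+n^2/M$, so $\mathbb E\|W\|\le0.52$.

Let $r=\mathbb E\|V-W\|$. If $r\le1/5$, then
$$\mathrm{opt}(V)\ge\mathbb E\Big[\frac{\|N\|}{2n}(1-\|V\|)\Big]\ge\frac{1-0.52-0.2}{2\sqrt n}\ge\frac1{8\sqrt n}.$$
Suppose also that some test has $Q\varphi\ge1/2$ and $P\varphi\le p$, where $p\ge1/(8\sqrt n)$ and $P,Q$ refer to $V$. Multiplying $\varphi$ by $1/(8p\sqrt n)$ and applying Theorem 1 gives
$$B(V,\mathrm{opt}(V))\ge\frac1{16p\sqrt n}.\tag{6}$$

### D.2 Lower Bound for Instance-Dependent Surrogates

Take $d=M=16n$. We may assume $r\le n^{-1/4}/5$, since otherwise the residual alone proves the claim.

We have $\|N\|^2=n+2C$, where $C$ counts the colliding pairs of samples. The collision indicators are pairwise independent, so $C$ has mean and variance at most $n/32$. By Chebyshev's inequality, $\|N\|\le2\sqrt n$ with probability at least $1-1/n$.

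Let $\varphi(v,z)$ be $1-2\sqrt n\langle v,z\rangle$, clipped to $[0,1]$. When $\|N\|\le2\sqrt n$, every $\varphi(W,Z_i)$ vanishes. On that event,
$$\frac1n\sum_i\varphi(V,Z_i)\le\frac2{\sqrt n}\sum_jN_j|V_j-W_j|\le4\|V-W\|.$$
Hence $P\varphi\le4r+1/n\le2n^{-1/4}$. On the other hand,
$$Q\varphi\ge1-2\sqrt n\,\mathbb E|\langle V,Z'\rangle|\ge1-2\sqrt{n/d}=\tfrac12.$$
Now (6) gives $B\ge n^{-1/4}/32$.

### D.3 Lower Bound for Instance-Independent Surrogates

Take $M=64n^3$ and $d=32n^2M$. We identify basis vectors with their indices. Let $H(v)=\{j:v_j\ge1/(4\sqrt n)\}$, so that $|H(v)|\le16n$.

Draw the support $A$ of $\mathcal D$ uniformly among the $M$-subsets of $[d]$. Let $\mathcal G$ be the event that the samples are distinct and $H(V)\cap A\subseteq S$.

Because $V$ comes from a learner, it is independent of $A$ given $S$. Given $(S,V)$, each $j\notin S$ therefore lies in $A$ with probability at most $M/d$. Thus
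$$\mathbb P(\mathcal G^c)\le\frac{n^2}{2M}+\frac{16nM}d\le\frac1n.$$
Fix an $A$ for which $\mathbb P(\mathcal G^c)\le1/n$. On this instance we may assume $r\le n^{-1/6}/16$.

Put $\theta=n^{-1/3}$ and
$$\varphi(v,j)=\mathbb 1\big[\,|H(v)\cap A|\ge(1-\theta)n\ \text{ and }\ j\notin H(v)\,\big].$$
On $\mathcal G$, the first condition leaves at most $\theta n$ samples outside $H(V)$. Hence $P\varphi\le\theta+1/n\le2\theta$.

When the samples are distinct, $W_j=1/(2\sqrt n)$ for all $j\in S$, and so $|S\setminus H(V)|\le16n\|V-W\|^2$. By Markov's inequality, the right side is at most $\theta n$ with probability at least $3/4$. Therefore
$$Q\varphi\ge\frac34-\frac{n^2}{2M}-\frac{16n}M\ge\frac12.$$
Now (6) gives $B\ge n^{-1/6}/32$.

### D.4 Upper Bounds

**Instance-independent.** Let $s=\lfloor n^{2/3}\rfloor\le n/2$ and $\theta=s/n$. Let $V$ be GD, with the same $\eta$ and $T$, run on a uniformly random set $I$ of $n-s$ indices.

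Given $S$, the full-sample trajectory is fixed. At each of its points, the average subgradient over $I$ differs from the full average by a vector of second moment at most
$$\frac{s}{(n-s)(n-1)}\le\frac{4s}{n^2}.$$
This is the variance formula for sampling without replacement. Lemma 10 gives $\mathbb E\|V-W\|\le4\sqrt\theta+2/\sqrt n\le6\sqrt\theta$.

Write $\hat F=(1-\theta)\hat F_I+\theta\hat F_{I^c}$. Applying (1) to $\hat F_I$ and the Lipschitz property to $\hat F_{I^c}$ gives
$$\hat F(V)-\hat F(W)\le3/\sqrt n+\theta\|V-W\|.$$
Applying (1) again, $\mathrm{opt}(V)\le6/\sqrt n+6\theta^{3/2}$. Lemma 8 gives $Q\le P/\theta$, and so
$$\mathrm{val}_{B^\star}(V)\le\frac8{\theta\sqrt n}+12\sqrt\theta\le28n^{-1/6}.$$

**Instance-dependent.** With probability $\theta=n^{-1/4}$, let $V$ be GD on an independent sample from $\mathcal D^{\otimes n}$. Otherwise let $V=W$. Both branches have the same marginal law, so $Q\le P/\theta$. Also, $\mathbb E\|V-W\|\le2\theta$.

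By (1) and Lemma 7, $\mathrm{opt}(V)\le3/\sqrt n+\theta(\mathrm{exc}(W)+2/\sqrt n)$. Hence
$$\mathrm{val}_{B^\star}(V)\le\frac5{\theta\sqrt n}+\mathrm{exc}(W)+\frac2{\sqrt n}+2\theta=O(n^{-1/4}).$$
The last step uses $\mathrm{exc}(W)=O(n^{-1/2})$, from [BFGT20] or Theorem 6. This half of the argument serves only to show that the lower bound cannot be raised. ∎

## E Proof of Theorem 6

**Upper bound.** The function $h$ of Lemma 7 is nonnegative, convex, and $3$-Lipschitz in $w$. For any admissible coupling, Jensen's inequality gives
$$Qh\le\mathbb Eh(V,Z)+3\,\mathbb E\big\|W'-\mathbb E[V\mid W',Z]\big\|.$$
Since $\mathbb Eh(V,Z)\le K\,Ph$, the bound follows.

For GD, let $W'=W$ and let $V$ be the output after replacing $Z_J$ by a fresh $Z$. Then $(V,Z)\sim P$. Lemma 10 with $e_t\le2/n$ gives $\|W'-V\|\le6/\sqrt n$.

**Duality.** Let $\mathcal H$ be the set of nonnegative functions $h(x,z)$ that are convex and $1$-Lipschitz in $x$. Below, $w$ and $v$ range over the support of $W$. Let $\pi(w,z,v)\ge0$ range over the arrays whose $(w,z)$-marginal is $Q$. Then
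$$\Lambda_K=\min_\pi\ \sup_{\|a_{wz}\|\le1,\ b_{vz}\ge0}\ \Big\{\sum_{w,z,v}\pi(w,z,v)\big[\langle a_{wz},w-v\rangle+b_{vz}\big]-K\,Pb\Big\}.$$
The objective is affine in each player's variables, and $\pi$ ranges over a compact convex set. By the minimax theorem,
$$\Lambda_K=\sup_{a,b}\Big\{\sum_{w,z}Q(w,z)\min_v\big[\langle a_{wz},w-v\rangle+b_{vz}\big]-K\,Pb\Big\}.$$

Given $a$ and $b$, define
$$h(x,z)=\max\Big\{0,\ \max_w\min_v\big[\langle a_{wz},x-v\rangle+b_{vz}\big]\Big\}.$$
Each inner minimum is affine in $x$ with slope $a_{wz}$, so $h\in\mathcal H$. Moreover, $h(v,z)\le b_{vz}$, and $h(w,z)$ is at least the minimum appearing in the formula for $\Lambda_K$. Thus $\Lambda_K\le\sup_{\mathcal H}(Qh-K\,Ph)$.

This supremum is infinite for $K<1$, because we may add constants to $h$. Since $h=0$ is strictly feasible, Lagrangian duality gives
$$\sup\{Qh:h\in\mathcal H,\ Ph\le\alpha\}=\inf_{K\ge1}\Big\{K\alpha+\sup_{\mathcal H}(Qh-K\,Ph)\Big\}\ge\inf_{K\ge1}\{K\alpha+\Lambda_K\}.$$

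**Realization.** Fix $h\in\mathcal H$ with $Ph\le\alpha$. Let $c_z=\min_{\|x\|\le1}h(x,z)$ and $\bar c=\mathbb Ec_Z\le\alpha\le1$. On the unit ball of $\mathbb R^{d+1}$, put
$$f((x,t),z)=\tfrac13\big[(h(x,z)-c_z+t)_++\bar c\,(1+t)\big].$$
This loss is convex, $1$-Lipschitz, nonnegative on the ball, and zero at $(0,-1)$. The output $(W,0)$ has $\mathrm{opt}=Ph/3\le\alpha$ and $\mathrm{exc}=Qh/3$. Hence $B(W,\alpha)\ge Qh/3$. ∎

## F Helper Lemmata

The first lemma repackages the decomposition of [CLY24].

**Lemma 7.** *Let $w^\star$ minimize $F$ on $\mathcal W$. There are vectors $g_z$ with $\|g_z\|\le1$ and mean $G$ such that*
$$h(w,z)=f(w,z)-f(w^\star,z)-\langle g_z-G,\,w-w^\star\rangle$$
*lies in $[0,6]$ for $w\in\mathcal W$. Every output satisfies $Qh=\mathrm{exc}$ and $Ph\le\mathrm{opt}+2/\sqrt n$. Also, $\mathbb E\min\hat F\ge\min F-2/\sqrt n$.*

*Proof.* Optimality gives $G\in\partial F(w^\star)$ with $\langle G,w-w^\star\rangle\ge0$ on $\mathcal W$. Every subgradient of $F$ is the mean of a measurable selection $g_z\in\partial f(w^\star,z)$ [Ber73]. Adding the subgradient inequality to the optimality condition gives $h\ge0$. The Lipschitz property gives $h\le3\|w-w^\star\|\le6$.

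The linear term has population mean zero, so $Qh=\mathrm{exc}$. Its sample average is at most $2\|\frac1n\sum_ig_{Z_i}-G\|$ in absolute value, and this has expectation at most $2/\sqrt n$. The bound on $Ph$ follows. Combining the same estimate with $h\ge0$ gives the last claim. ∎

**Lemma 8.** *Suppose an algorithm reads only the samples in a set $I$ chosen independently of $S$, with $|I|\le m$. Then $P\ge(1-m/n)Q$.*

*Proof.* Given $I$, the event $J\notin I$ has probability at least $1-m/n$ and is independent of the output. On this event, $Z_J$ has law $\mathcal D$ and is independent of the output. Average over $I$. ∎

The next lemma is a version of the tracing results of [ADH+24, VHA+25]. The beta prior goes back to [SU17].

**Lemma 9.** *Let $0<\varepsilon\le1/6$. Suppose a learner has $\mathrm{exc}\le\varepsilon$ on all instances in which $\mathcal W$ is the unit ball, $\mathcal Z=\{\pm d^{-1/2}\}^d$, and $f(w,z)=-\langle w,z\rangle$. Then:*

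1. *For every $\tau>0$, some such instance has a test with $Q\varphi\le\tau$ and $P\varphi\ge2^{-13}/(n\varepsilon^2)$.*
2. *Some such instance has $\min\{\mathrm{eCMI},\mathrm{ICMI}\}\ge2^{-13}/\varepsilon^2$.*

*Proof.* Put $\kappa=(4\varepsilon)^{-2}-1\ge1/(32\varepsilon^2)$. Draw $(1+p_j)/2$ independently from $\mathrm{Beta}(\kappa/2,\kappa/2)$. Let $\mathcal D$ be the product law with mean $\mu=p/\sqrt d$. Expectations below include this prior, and $d$ is taken sufficiently large.

Since $\mathbb Ep_j^2=16\varepsilon^2$, we have $\mathbb E\|\mu\|\to4\varepsilon$ as $d\to\infty$. Accuracy therefore gives $\mathbb E\langle W,\mu\rangle\ge2\varepsilon$. By conjugacy, $\mathbb E[\mu\mid S,W]=\sum_iZ_i/(n+\kappa)$. With $X_i=\langle W,Z_i-\mu\rangle$, it follows that
$$\sum_i\mathbb EX_i=\kappa\,\mathbb E\langle W,\mu\rangle\ge\frac1{16\varepsilon}.\tag{7}$$

The Gram matrix of the vectors $Z_i-\mu$ has diagonal entries at most $4$. Its off-diagonal entries have second moment at most $1/d$. Its expected operator norm is thus at most $4+n/\sqrt d\le5$, and so $\sum_i\mathbb EX_i^2\le5$. For a fresh point, $\langle W,Z'-\mu\rangle$ has mean zero and variance at most $1/d$ given $(p,S,W)$.

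*Part 1.* Take $\varphi=\mathbb 1[\langle w,z-\mu\rangle>d^{-1/4}]$. Then $Q\varphi\le d^{-1/2}\le\tau$ for every $p$. By (7) and Cauchy–Schwarz,
$$\frac1{16\varepsilon}\le nd^{-1/4}+\sqrt{5n\,\mathbb E_p[P\varphi]}.$$
For large $d$, this gives $\mathbb E_p[P\varphi]\ge1/(5120n\varepsilon^2)$. Some $p$ attains at least the average.

*Part 2.* Let $s_i=1-2U_i$ and $\Delta_i=\langle W,\tilde Z_{0,i}-\tilde Z_{1,i}\rangle$. The estimates above give $\sum_i\mathbb E s_i\Delta_i\ge1/(16\varepsilon)$ and $\sum_i\mathbb E\Delta_i^2\le5+n/d\le6$. By Pinsker's inequality and Cauchy–Schwarz,
$$\sum_iI(\Delta_i;U_i\mid p)\ge\frac12\sum_i\mathbb E\big[\mathbb E[s_i\mid\Delta_i,p]^2\big]\ge\frac1{3072\varepsilon^2}.$$
Fix a $p$ attaining at least the average. Each $\Delta_i$ is a function of $\mathsf F$, and also of $(W,\tilde Z_{0,i},\tilde Z_{1,i})$. The $U_i$ are independent of each other and of $\tilde S$. Hence $\sum_iI(\Delta_i;U_i)$ is at most both eCMI and ICMI. ∎

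The last lemma follows the trajectory comparisons of [BFGT20, ALS22].

**Lemma 10.** *Let $w_t$ and $v_t$ be projected subgradient runs on convex functions $F_1$ and $F_2$, with the same starting point and step size $\eta$. Suppose they use subgradients $g_t$ and $g_t'$ of norm at most $1$. Let $\tilde g_t\in\partial F_2(w_t)$ and $e_t=\|\tilde g_t-g_t\|$. Then*
$$\|w_T-v_T\|\le2\eta\sum_{t<T}e_t+2\eta\sqrt T.$$

*Proof.* Put $r_t=\|w_t-v_t\|$. Monotonicity of $\partial F_2$ gives $\langle\tilde g_t-g_t',w_t-v_t\rangle\ge0$. Since projection is nonexpansive,
$$r_{t+1}^2\le r_t^2+2\eta e_tr_t+4\eta^2.$$
Thus $r=\max_{t\le T}r_t$ satisfies $r^2\le2\eta r\sum_te_t+4\eta^2T$. Solving this quadratic inequality gives the claim. ∎
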